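# Dropout and Random Gradient Masking Reduce the Sample Complexity of Large ResNets

Claude

*Autonomous unpublished manuscript*

**Abstract.** In large ResNets, dropout acts only through the random mask that it puts on the gradient. Maass and Chizat, who proved this, asked whether such unbiased noise can have a statistical benefit. We show that it can, and that the benefit is unbounded. For sparse targets of Gaussian inputs in dimension $d$, we determine the best risk that a large masked ResNet reaches in a bounded number of steps with $O(d)$ samples. Without masks, or with one mask per unit, training stays in the staircase subspace of the target. With one mask per coordinate, it escapes every linear constraint other than a tie $x_i=\pm x_j$. We then prove two unconditional separations, at any fixed keep rate and with a single constant learning rate. For every $A$, there is a target that coordinate masks learn from $O(d)$ samples and that unmasked one-pass SGD on networks of sublinear size cannot learn from $d^A$. On a Gaussian mixture, coordinate masks followed by a linear probe need $O(1)$ samples, whereas every rotation-equivariant method needs $\Omega(d)$.

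## 1 Introduction

Dropout [Sri+14] switches off random parts of a network at each training step. Its statistical guarantees usually rest on the change that it makes to the objective, through corrupted inputs [Wag+14] or an induced penalty [MAV18]. Random Gradient Masking (RaM) computes exact forward and backward passes and masks only the update. It leaves the objective unchanged, yet it also improves test performance in experiments [CMY25, Joo+26].

**What remains of dropout at large scale.** Chizat, Marion and Yesbay [CMY25] showed that dropout and RaM have the same limit in wide two-layer networks. Maass and Chizat [MC26] proved this for deep ResNets, and showed that the limit does not depend on whether masks are shared across width or depth. In this limit the predictor is deterministic, there is no penalty, and each unit follows an unbiased estimate of its gradient. They left open the following question:

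> *Does masking let a large ResNet learn from fewer samples than it would need without masks?*

**Contributions.** We answer this question for the masks of [MC26], which act on the outputs of the residual blocks. All results hold for both dropout and RaM and for every keep rate in $(0,1)$. The upper bounds are uniform in large depth and in width, so they are not finite-size effects.

- Theorem 3.1 identifies exactly what is learned from $O(d)$ samples in a bounded number of steps, for unit masks and for coordinate masks. With coordinate masks, every sparse target with nonzero mean and generic linear part is learned to the Bayes risk, whatever its nonlinear part.
- Theorem 3.2 gives a gap of $O(d)$ against $d^A$ samples, for any $A$, between masked SGD with a constant learning rate and unmasked one-pass SGD with any learning rates, on networks of sublinear size.
- Theorem 3.3 gives a gap of $O(1)$ against $\Omega(d)$ samples. Its lower bound allows any network size, any number of passes and unlimited computation.

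The mechanism is a correlation that survives averaging. A mask perturbs the output weights of a unit, and these later enter the update of the same unit's input weights. The average block output then acquires a component along the *entrywise cube* of the backward signal. Deeper layers read this component, which gives them a direction that the data alone would not reveal.

**Organization.** Section 2 defines the model and Section 3 states the results. Section 4 discusses their limits. The proofs are in the appendix.

### 1.1 Other related work

**Benefits of unbiased noise.** Label noise and minibatch noise promote sparsity in diagonal networks [Hao+21, PPF21], where the architecture already singles out the coordinates. Our architecture is rotation invariant. For RaM, [CMY25] and [Joo+26] study the effect of one step on the training loss. We know of no earlier sample complexity separation for RaM, or for dropout in the limit where its penalty vanishes.

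**Staircases.** Abbe, Boix-Adserà and Misiakiewicz [ABM22] studied which sparse Boolean functions mean-field networks learn from $O(d)$ samples. Gaussian counterparts appear in [Dan+24a, CG24], and our subspace $V_{\rm unit}$ is the obstruction found in that literature. From [ABM22] we borrow the dimension-free limit, the two-phase training protocol, and the idea of reducing learning to a determinant that is not identically zero.

**The cost of rotation invariance.** Our $\Omega(d)$ bound is the classical symmetry argument of Ng [Ng04]; see also [LZA21, Gho+26]. Larger lower bounds are known for noisy gradient descent [AB22] and for statistical queries [DKS17, Dam+24], whose moment-matching targets we use. Barzilai and Shamir [BS26] treat unmodified SGD with a narrow first layer, under conditions on the step size and the gradients. We need only a crude bound of this kind, without those conditions, and we prove it as an auxiliary step.

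## 2 Setup

**The ResNet.** Each unit has parameters $z=(a,v,u,c)\in\mathbb R\times\mathbb R^d\times\mathbb R^d\times\mathbb R$. Its mask $(m,D)$ consists of a scalar and a diagonal matrix. The activation is $\rho=\sin$. With depth $L$, width $M$ and $\hat h^0=x$, the network is

$$
\hat h^\ell=\hat h^{\ell-1}+\frac1{LM}\sum_{j=1}^M D^{j\ell}v^{j\ell}\hat\psi^{j\ell},\qquad
\hat f=\frac1{LM}\sum_{j,\ell}m^{j\ell}a^{j\ell}\hat\psi^{j\ell},
\tag{1}
$$

where $\hat\psi^{j\ell}=\rho(u^{j\ell}\cdot\hat h^{\ell-1}+c^{j\ell})$ is the *feature* of unit $(j,\ell)$. This is the masked ResNet of [MC26] in the complete feature learning regime, with block $(a,v)\rho(u\cdot h+c)$. One extra coordinate of the residual stream accumulates the output.

Units are initialized independently. The pair $(a,c)$ is uniform on $[-1,1]\times[-\pi,\pi]$, and $u,v$ are independent and uniform on the sphere of radius $\kappa\ge0$. The risk is $R(\hat f)=\mathbb E(\hat f(x)-y)^2$, evaluated with all masks equal to one.

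**Masks.** Each mask entry equals $1/q$ with probability $q$ and $0$ otherwise, and masks are redrawn at every step. For *coordinate masks*, $m$ and the diagonal entries of $D$ are independent. For *unit masks*, $D=mI$. Unmasked training is the case $q=1$.

As in [MC26], masks may be independent across units, width-shared (one mask per layer), or depth-shared (one mask per index $j$). Width-shared unit masks give stochastic depth.

**SGD-Dropout and SGD-RaM.** Each step uses a fresh batch of $B$ samples, whose average we write $\langle\cdot\rangle$. For a unit in layer $\ell$, put

$$
r=\hat f-y,\quad h=\hat h^{\ell-1},\quad p=\partial\hat f/\partial\hat h^\ell,\quad \psi=\rho(u\cdot h+c),\quad \chi=(ma+Dv\cdot p)\,\rho'(u\cdot h+c).
$$

The update is

$$
\begin{aligned}
a&\leftarrow a-\tau^a m\langle r\psi\rangle, &\qquad v&\leftarrow v-\tau^vD\langle r\psi p\rangle,\\
u&\leftarrow u-\tau^u\langle r\chi h\rangle, & c&\leftarrow c-\tau^c\langle r\chi\rangle .
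\end{aligned}
\tag{2}
$$

Dropout computes $r,h,p$ with the masks, and RaM computes them without. Every statement below covers both algorithms and all three sharing patterns.

**Schedules.** A *schedule* with $T$ steps and $J$ stages is a vector $\sigma\in\mathbb R^{4JT}$ listing the four rates of each stage at each step. Layer $\ell$ belongs to stage $\lceil J\ell/L\rceil$. A *readout step* has the same $\tau^a\in(0,1]$ in all layers and all other rates zero.

A run is *$C$-large* if $L\ge C$, $\kappa\le1/C$ and, for depth-shared masks, $M\ge C$. For the other sharing patterns $M$ is arbitrary.

## 3 Main results

**Assumption 1** (Sparse Gaussian model). The input is $x\sim\mathcal N(0,I_d)$. For a fixed set $S$ of coordinates, the pair $(x_S,y)$ is independent of the other coordinates and its law does not depend on $d$. Moreover, $\mathbb Ey^4<\infty$ and $\mathbb Ey\ne0$.

The last condition can be met by adding a constant to the labels. The algorithm is not told $S$.

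### 3.1 What large ResNets learn from $O(d)$ samples

Let $V\subseteq\mathbb R^S$ be a subspace, with orthogonal projection $P_V$. We call it

- *closed* if $\mathbb E[y\,(\theta\cdot x)\mid P_Vx]=0$ for every $\theta\perp V$;
- *tied* if it is defined by equations of the form $x_i=\pm x_j$, including $x_i=-x_i$.

Both properties hold for $\mathbb R^S$ and pass to intersections. For closedness, use $(V_1\cap V_2)^\perp=V_1^\perp+V_2^\perp$ and the tower property. Let $V_{\rm unit}$ be the smallest closed subspace, and let $V_{\rm coord}$ be the smallest subspace that is both closed and tied. Write $R(V)=\mathbb E\operatorname{Var}(y\mid P_Vx)$ for the best risk of a function of $P_Vx$.

**Theorem 3.1** (Exact benefit of masking). *Let Assumption 1 hold, $q\in(0,1)$ and $\varepsilon>0$. Set $V_*=V_{\rm coord}$ for coordinate masks and $V_*=V_{\rm unit}$ for unit masks.*

*(i) For every schedule there is $C$ such that every $C$-large run with $B\ge Cd$ satisfies*
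$$R(\hat f)\ge R(V_*)-\varepsilon$$
*with probability at least $1-\varepsilon$. Unmasked training obeys the same bound with $V_*=V_{\rm unit}$.*

*(ii) There are $J,T$ with the following property. For almost every $\sigma\in(0,\infty)^{4JT}$ and every small enough $\lambda>0$, there are $T',C$ such that the schedule $\lambda\sigma$, followed by $T'$ readout steps of rate $1$, gives*
$$R(\hat f)\le R(V_*)+\varepsilon$$
*with probability at least $1-\varepsilon$ in every $C$-large run with $B\ge Cd$.*

*None of the constants depends on $d$, $L$ or $M$.*

The proof is in Appendix A.3. We note three consequences.

- **Generic linear part.** Every closed subspace contains $\mathbb E[yx_S]$. If the entries of this vector are nonzero and have distinct absolute values, then $V_{\rm coord}=\mathbb R^S$ and coordinate masks reach the Bayes risk. Meanwhile $V_{\rm unit}$ may be a line.
- **When masking helps.** Coordinate masks pass the barrier of unmasked training exactly when $R(V_{\rm coord})<R(V_{\rm unit})$. Unit masks, including stochastic depth, never pass it.
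- **Which variants collapse.** The sharing pattern disappears in the limit [MC26]. The dependence of a mask across its coordinates does not, and it decides what can be learned.

### 3.2 A polynomial gap at a constant learning rate

Theorem 3.1(i) concerns a bounded number of steps on fresh data. For some targets, unmasked training escapes $V_{\rm unit}$ by running longer or by reusing samples [Dan+24b]. The next two theorems give baselines more freedom. They also replace the generic schedule by a single constant rate.

Let $S=\{1,2\}$, $\beta=(\tfrac35,\tfrac45)$ and $\theta=(\tfrac45,-\tfrac35)$.

**Theorem 3.2** ($O(d)$ against $d^A$ samples). *For every $A\ge1$ and $\gamma\in(0,1)$ there is $G:\mathbb R\to\{-1,1\}$ such that the following holds for*
$$x\sim\mathcal N(0,I_d),\qquad y=1+\beta\cdot x+G(\theta\cdot x).$$

*(i) Use coordinate masks with $q\in(0,1)$, and let $\varepsilon>0$. There is $T$ such that, for every small enough $\tau>0$, there are $T',C$ with the following property. After $T$ steps with all rates equal to $\tau$ and $T'$ readout steps of rate $\tau$, every $C$-large run with $B\ge Cd$ has $R(\hat f)\le\varepsilon$ with probability at least $1-\varepsilon$.*

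*(ii) Use unit masks or no masks, $LM\le d^{1-\gamma}$ units and at most $d^A$ samples in total. Then $R(\hat f)\ge1-o(1)$ with probability $1-o(1)$ as $d\to\infty$. The schedule, the batch size and $\kappa$ are arbitrary and may depend on $d$.*

Risk $1$ is the risk of the best affine predictor. A network of fixed large size satisfies the hypotheses of both parts, so the theorem compares one network with and without masks.

### 3.3 An information-theoretic gap

With the same $\beta$ and $\theta$, let $\varsigma$ be a uniform sign and let $\xi\sim\mathcal N(0,I_d)$ be independent of it. Consider

$$x=\varsigma\beta+\xi/\sqrt d,\qquad y=1+\varsigma+\theta\cdot\xi. \tag{3}$$

A *linear probe* picks $N$ units uniformly at random and fits their features by least squares on $n$ fresh samples, with labels and predictions clipped to $[-H,H]$.

A method is *rotation equivariant* if applying an orthogonal map $O$ to all training inputs turns its output $f$ into $f\circ O^{-1}$, in law. This includes unmasked and unit-masked training of (1), at any size and with any number of passes, with or without a probe.

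**Theorem 3.3** ($O(1)$ against $\Omega(d)$ samples). *Consider the model (3).*

*(i) Use coordinate masks with $q\in(0,1)$, and let $\tau>0$ be small enough. For every $\varepsilon>0$ there are $C,N,n,H$ with the following property. In every $C$-large run with $B\ge C$ and $d\ge C$, six steps with all rates equal to $\tau$, followed by a linear probe, give risk at most $\varepsilon$ with probability at least $1-\varepsilon$.*

*(ii) Every rotation-equivariant method that uses $n$ samples has expected risk at least $1-n/(d-1)$.*

Theorems 3.2 and 3.3 are proved in Appendices A.4–A.6. Their proofs also apply to $\rho=\tanh$.

### 3.4 The limit dynamics

Fix a pair $(x^\circ,y)\in\mathbb R^S\times\mathbb R$ with $x^\circ$ Gaussian or bounded and $\mathbb Ey^4<\infty$. At each depth $s\in(0,1]$, consider a random unit $z_k(s)$ started from $(a,0,0,c)$. With $\mathbb E$ denoting the average over this unit, define

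$$
\begin{aligned}
\partial_sh_k&=\mathbb E[v\rho(u\cdot h_k+c)], & h_k(0,x)&=x,\\
-\partial_sp_k&=\mathbb E[(a+v\cdot p_k)\rho'(u\cdot h_k+c)u], & p_k(1,x)&=0,\\
f_k&=\textstyle\int_0^1\mathbb E[a\rho(u\cdot h_k+c)]\,ds .
\end{aligned}
\tag{4}
$$

The unit is updated by (2), with these fields, a fresh mask, and $\langle\cdot\rangle$ the expectation over $(x^\circ,y)$. This is the limit of [MC26] for our block. It lives on $\mathbb R^S$ and does not involve $d$.

**Proposition 3.4** (Dimension-free limit). *Fix a schedule, $q$ and the type of mask. Consider a sequence of $C$-large runs with $C\to\infty$. Suppose that $x_S\to x^\circ$ in $L^4$, and that the other coordinates are i.i.d. $\mathcal N(0,\nu)$ and independent of $(x_S,x^\circ,y)$, where $\nu\le1$ and $(1+\nu d)/B\to0$. Then $\|\hat f(x)-f_T(x^\circ)\|_{L^2}\to0$ in probability.*

*Moreover, couple each unit with the limit unit that has the same depth, initial $(a,c)$ and masks. For a uniformly chosen unit, the two features satisfy $\sup_{|x|\le2}|\hat\psi(x)-\psi(x_S)|\to0$ in probability.*

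Assumption 1 is the case $x^\circ=x_S$, $\nu=1$. Model (3) is the case $x^\circ=\varsigma\beta$, $\nu=1/d$. Since the proposition holds along every such sequence, it supplies the uniform constants $C$ in the theorems.

## 4 Conclusion

The one effect of dropout that survives in large ResNets is enough to reduce sample complexity by an unbounded factor. The benefit found here requires coordinate masks, and a target that is sparse in the basis in which the masks act. Several questions remain open.

- Our constants are not explicit. At a constant rate $\tau$, the new direction appears only at order $\tau^6$. How large is the effect at practical learning rates?
- We freeze the hidden weights in the second phase. Does joint training reach the same risk?
- Theorem 3.1(ii) uses the sine activation and generic stagewise rates. Does it hold for every target with one constant rate?

## A Proofs

We use the following properties of the limit dynamics. They follow by induction on $k$ from the boundedness of $\rho$ and its derivatives, smooth dependence of ODE solutions on parameters, and dominated convergence.

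- The quantities $z_k$, $h_k-x$, $p_k$ and $f_k$ are bounded.
- For fixed masks, $z_k(s)$ is Lipschitz in $s$ on each stage, and smooth in the rates and in the initial $(a,c)$.
- The fields are smooth in $x$ and in the rates. Their derivatives are bounded by polynomials in $|x|$, locally uniformly in the rates.

For functions of $x$, the notation $O(\tau^j)$ allows such a polynomial factor.

### A.1 Proof of Proposition 3.4

We adapt the Euler–Monte Carlo argument of [Chi25, MC26]. Let $\hat z_k^{j\ell}$ be the actual units and $z_k^{j\ell}$ the coupled limit units at depth $\ell/L$. Write $\operatorname{avg}$ for the average over units. We prove by induction that
$$\max|\hat z_k^{j\ell}|=O_P(1),\qquad \Delta_k^2:=\operatorname{avg}|\hat z_k^{j\ell}-z_k^{j\ell}|^2=o_P(1).$$
Both hold at $k=0$ because $\kappa\to0$.

In this proof $\langle\cdot\rangle$ is the batch average. We have $\langle y^4\rangle=O_P(1)$. We also have $\|\langle xx^\top\rangle\|_{\rm op}=O_P(1)$, since the coordinates outside $S$ contribute $O_P(\nu+\nu d/B)$. Below, $C$ depends only on $q$, the schedule and the bound on the units. As $|\hat h-x|,|\hat p|,|\hat f|\le C$, Cauchy–Schwarz shows that the updates are uniformly $O_P(1)$. This propagates the first claim.

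**Step 1: The network of limit units.** Run the finite network with the units $z_k^{j\ell}$ on an input $x^\circ$, with masks in the case of dropout. Let $e_0(x^\circ)$ be the largest deviation of its forward pass, backward pass and output from (4). This function is bounded and uniformly Lipschitz.

Fix $x^\circ$ and evaluate the summands of these passes along the limit trajectory. They are bounded. Their means are the drifts in (4), because the current masks have mean one and are independent of the limit units. They are independent across $\ell$, or across $j$ for depth-shared masks.

Each centered partial sum over layers therefore has variance $O(1/L)$ or $O(1/M)$. Its increments are $O(1/L)$, so the largest partial sum tends to zero in probability. The drifts are piecewise Lipschitz in $s$, and Grönwall's lemma gives $e_0(x^\circ)=o_P(1)$. The batch is independent of the limit units and the masks, so dominated convergence gives $\langle e_0^2\rangle=o_P(1)$.

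**Step 2: Stability.** Put $e^{j\ell}=|\hat z^{j\ell}-z^{j\ell}|+|(\hat u^{j\ell}-u^{j\ell})\cdot x|+|x_S-x^\circ|$. Let $e$ be the largest deviation of $(\hat h-x,\hat p,\hat f)$ at $x$ from $(h_k-x^\circ,p_k,f_k)$ at $x^\circ$. Since $u^{j\ell}\in\mathbb R^S$, Grönwall's lemma gives

$$e\le C\big(e_0(x^\circ)+\operatorname{avg}e^{j\ell}\big). \tag{5}$$

The operator norm bound gives $\langle\operatorname{avg}(e^{j\ell})^2\rangle=O_P(\Delta_k^2)+o_P(1)$. Hence $\langle e^2\rangle=o_P(1)$.

**Step 3: The updates.** We treat $u$; the other updates are simpler. Let $r,\chi,h_k$ be the limit quantities at $x^\circ$, and put $t=\min(1,e+e^{j\ell})$. Then

$$
\big|\langle\hat r\hat\chi\hat h\rangle-\langle r\chi(x+h_k-x^\circ)\rangle\big|^2
\le O_P(1)\langle(1+y^2)t^2\rangle\le O_P(1)\langle t^2\rangle^{1/2}.
$$

The average of the right side over units is $o_P(1)$. Given the limit unit and its mask, $\langle r\chi(x+h_k-x^\circ)\rangle$ is an average of $B$ independent vectors. Their second moment is $O(1+\nu d)$, and their mean is the limit update direction up to $o(1)$. Thus $\Delta_{k+1}=o_P(1)$.

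**Step 4: Conclusion.** Apply (5) at time $T$ without masks. Integrating over a test point gives the first assertion. For the second, take $x^\circ=x_S$. By equicontinuity, $e_0\to0$ in probability uniformly on a ball of $\mathbb R^S$, and $e^{j\ell}\le3|\hat z^{j\ell}-z^{j\ell}|$ for $|x|\le2$. ∎

### A.2 From masked units to complete features

In Appendices A.2–A.4 we work with the limit dynamics. We write $x$ for $x^\circ$, $\langle\cdot\rangle$ for the expectation over data, and $\mathbb E$ for the expectation over a unit and its masks.

Fix $T$ and a depth $s$ interior to a stage. A unit started at $(a,c)=(0,0)$ stays at $z=0$. For each possible sequence of masks and each direction $(a_0,c_0)$, consider the curve $t\mapsto(u_T,c_T)$ obtained by starting from $t(a_0,c_0)$. Let $\Omega$ be the set of derivatives of these curves at $t=0$.

Suppose that $u_T$ always lies in a subspace $V$. For odd $K$, we call the schedule *$K$-rich on $V$* if no nonzero homogeneous polynomial of degree $K$ on $V\times\mathbb R$ vanishes on $\Omega$.

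**Lemma A.1.** *Let the schedule be $K$-rich on $V$. Let $\Lambda$ be either the inner product with a function in $L^2$, or a linear combination of values and first derivatives at finitely many points. Suppose $\Lambda\psi=0$ for almost every depth and unit at time $T$. Then $\Lambda[\Pi(P_Vh_T(s,\cdot))]=0$ for every polynomial $\Pi$ of degree at most $K$.*

*Proof.* Put $h=h_T(s,\cdot)$ and $\Psi(u,c)=\Lambda[\rho(u\cdot h+c)]$ on $V\times\mathbb R$. This function is smooth, with Taylor terms
$$\Psi_j=\rho^{(j)}(0)\,\Lambda[(u\cdot h+c)^j]/j!.$$
Every mask sequence has positive probability, and $(a,c)$ has positive density near zero. By continuity, $\Psi$ vanishes on all the curves above, so its first nonzero term $\Psi_j$ vanishes on $\Omega$. If $j\le K$, then $c^{K-j}\Psi_j$ contradicts richness. Hence $\Psi_K=0$. Finally, $\rho^{(K)}(0)\ne0$, and the functions $(u\cdot h+c)^K$ span the polynomials of degree at most $K$ in $P_Vh$. ∎

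**Lemma A.2** (Readout). *Under Assumption 1, for every $V$ and $\varepsilon>0$ there is an odd $K$ with the following property. If $\lambda\sigma$ is $K$-rich on $V$ for all small $\lambda>0$, then for all small $\lambda>0$, finitely many readout steps of any fixed rate bring the limit risk below $R(V)+\varepsilon$.*

*Proof.* Polynomials are dense in Gaussian $L^2$. Choose $\Pi$ with $R(\Pi\circ P_V)<R(V)+\varepsilon$, and an odd $K\ge\deg\Pi$.

Let $f^*$ be the regression function. Let $\mathcal K$ be the operator on $L^2$ with kernel $\int_0^1\mathbb E[\psi(x)\psi(x')]\,ds$, so that $0\preceq\mathcal K\preceq I$. A readout step leaves the features fixed and maps $f-f^*$ to $(I-\tau^a\mathcal K)(f-f^*)$.

The kernel of $\mathcal K$ consists of the functions orthogonal to almost every feature. It is thus orthogonal to $f_T$, and $f$ converges to the projection of $f^*$ on $(\ker\mathcal K)^\perp$. By Lemma A.1, this space contains $\Pi(P_Vh_T(s,\cdot))$. That function tends to $\Pi\circ P_V$ in $L^2$ as $\lambda\to0$, because $h_T-x\to0$ uniformly. ∎

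### A.3 Proof of Theorem 3.1

By Proposition 3.4 it suffices to treat the limit.

**Proof of (i).** First take coordinate masks. Let $\Gamma$ be the group of signed permutations of $S$ that fix $V_*$ pointwise. Each equation $x_i=\pm x_j$ defines the fixed space of a signed permutation, so the fixed space of $\Gamma$ is exactly $V_*$.

We claim that at every time and depth, $u\in V_*$ and the law of the unit is invariant under $v\mapsto Ov$ for all $O\in\Gamma$. This holds initially. If it holds at time $k$, then $h_k-x$ and $p_k$ take values in $V_*$. These two fields and $f_k$ depend only on $P_{V_*}x$, and so does $\chi$. For $\theta\perp V_*$, closedness gives
$$\theta\cdot\langle r\chi h\rangle=-\langle y\chi\,\theta\cdot x\rangle=0,$$
so the new $u$ lies in $V_*$.

The substitution $(v,D)\mapsto(Ov,ODO^{-1})$ preserves the joint law of the unit and its mask. It leaves $Dv\cdot p$ unchanged and multiplies the new $v$ by $O$. This proves the claim at time $k+1$.

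For unit masks or no masks, the same induction shows directly that $u,v\in V_*$. In all cases $f_T$ is a function of $P_{V_*}x$, which proves (i).

**Proof of (ii).** We find one rich schedule in a subsystem that is analytic in its parameters, and then pass to generic schedules. We use

$$\mu_l:=\mathbb E\big[\rho(c)^{l+1}\rho'(c)^l\rho^{(l)}(c)\big]\ne0\qquad(l\ge0). \tag{6}$$

Indeed, up to a fixed sign, the integrand is $\sin^{l+2}c\,\cos^lc$ for even $l$ and $(\sin c\cos c)^{l+1}$ for odd $l$.

**Step 1: Programs.** A *program* consists of finitely many groups of units, a weight $\delta_i$ for each group, and finitely many steps with separate rates for each group. A group is either a *writer*, with $\tau^u=0$ and hence $u=0$, or a *reader*, with $\tau^v=0$ and hence $v=0$. The units follow (2), with

$$
b=\sum_{\text{writers }i}\delta_i\mathbb E_i[v\rho(c)],\qquad h=x+b,\qquad f=\sum_i\delta_i\mathbb E_i[a\rho(u\cdot h+c)],\qquad p=\nabla f .
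$$

Suppose the weights are positive rationals with sum at most one. Give each group a depth interval of length $\delta_i$, place the writers before the readers, and leave the remaining layers idle. The program is then the limit dynamics of a schedule, because untrained units contribute nothing to (4).

The equations make sense for all real weights and rates. Every unit and every average over data is analytic in these parameters. This follows by induction: for complex parameters in a compact set, $|\sin(u\cdot h+c)|\le e^{C(1+|x|)}$, and $x$ is Gaussian.

An analytic expression that is nonzero for one program stays nonzero, for generic parameters, when groups and steps are added. Indeed, setting the new rates to zero recovers it. Finitely many nonvanishing conditions can therefore be met at once, by concatenating programs on disjoint groups.

Define
$$g=\langle rh\rangle,\qquad w=\langle rp\rangle .$$
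Let $V$ and $W$ be the spans of the values of $g$ and of $w$ over all programs. Let $P_\perp=I-P_V$ on $\mathbb R^S$.

*There is a single program along which $g$ runs through a basis of $V$.* To see this, suppose that a program $\mathcal P$ produces $i<\dim V$ independent values. Choose programs $\mathcal P_l$ whose final values form a basis. For generic parameters of $\mathcal P$, its $i$ values remain independent. The final values of "$\mathcal P$, then $\mathcal P_l$" also form a basis, since they do when the rates of $\mathcal P$ vanish. One of these concatenations therefore produces $i+1$ independent values.

**Step 2: Test groups.** A group of weight zero does not affect the others. Add a reader of weight $\delta$, and end the program with a step of rate $\tau$ that moves only its $a$, or only its $u$. As $\delta,\tau\to0$, the change of $f$ in this step, divided by $-\delta\tau$, tends to

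$$
\phi_a=\mathbb E[\psi\langle r\psi\rangle]
\qquad\text{or}\qquad
\phi_u=\mathbb E\big[a^2\rho'(u\cdot h+c)\,h\cdot\langle r\rho'(u\cdot h+c)h\rangle\big].
$$

Here $\mathbb E$ is over the test group, evolved with weight zero. The step does not change $b$. Taking differences of consecutive values of $g$ and $w$ gives

$$\langle\phi h\rangle\in V,\qquad\langle\phi p+r\nabla\phi\rangle\in W,\qquad\text{for }\phi\in\{\phi_a,\phi_u\}. \tag{7}$$

For an untrained test group, $\phi_a$ is the constant $\langle r\rangle/2$. At zero rates, $\langle r\rangle=-\langle y\rangle\ne0$. By (7) and analyticity, every program therefore satisfies

$$b\in V,\qquad\langle p\rangle\in W. \tag{8}$$

For the empty program, $p=0$ and $\phi_u$ is a nonzero multiple of $\langle yx\rangle\cdot x$. Hence also $\langle yx\rangle\in W$.

**Step 3: $V$ is closed.** By (8), $P_\perp h=P_\perp x$. For $u_1,\dots,u_j\in V$, define
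$$\mathcal A_j[u_1,\dots,u_j]=\big\langle r\,(u_1\cdot h)\cdots(u_j\cdot h)\,P_\perp x\big\rangle .$$
We have $\mathcal A_0=P_\perp g=0$. Suppose that $j\ge1$ is the least index for which $\mathcal A_j\ne0$ in some program. Then, in every program,

$$
P_\perp\langle r\rho'(u\cdot h+c)h\rangle=\frac{\rho^{(j+1)}(c)}{j!}\mathcal A_j[P_Vu,\dots,P_Vu]+O(|u|^{j+1}+|P_\perp u|). \tag{9}
$$

By Step 1, there is a program along which $g$ runs through a basis of $V$ and at whose end $\mathcal A_j\ne0$. Among these values of $g$, choose $g_1,\dots,g_j$, with repetitions allowed, such that $\mathcal A_j[g_1,\dots,g_j]\ne0$ at the end.

Add a reader of weight zero, and insert steps that move only this reader. At the start, an $a$-step of rate $t$ replaces $a$ by $\tilde a=a+tm\langle y\rangle\rho(c)$. Then, for each $i$, insert a $u$-step of rate $\epsilon_i$ at a time when $g=g_i$. With independent masks $m_i$, this gives

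$$
u=-\tilde a\rho'(c)\sum_i\epsilon_im_ig_i+O(|\epsilon|^2),\qquad P_\perp u=O(|\epsilon|^{j+1}).
$$

The second estimate follows from (9), step by step. Since $P_\perp x$ is a standard Gaussian on $V^\perp$ independent of $P_Vh$,

$$
P_\perp\langle\rho'(u\cdot h+c)hh^\top\rangle=\big(\rho'(c)+O(|\epsilon|)\big)P_\perp+O(|\epsilon|^{j+1}).
$$

Combining this with (7) and (9) at the end of the program yields

$$
0=P_\perp\langle\phi_uh\rangle=\frac1{j!}\mathbb E\big[\tilde a^2\rho'(c)\rho^{(j+1)}(c)\mathcal A_j[P_Vu,\dots,P_Vu]\big]+O(|\epsilon|^{j+1}).
$$

The coefficient of $\epsilon_1\cdots\epsilon_j$ is
$$(-1)^j\,\mathbb E\big[\tilde a^{j+2}\rho'(c)^{j+1}\rho^{(j+1)}(c)\big]\,\mathcal A_j[g_1,\dots,g_j].$$
The expectation is a polynomial in $t$ whose leading coefficient is a nonzero multiple of $\mu_{j+1}$. This contradicts (6).

Thus every $\mathcal A_j$ vanishes. For the empty program, this says that $yP_\perp x$ is orthogonal to all polynomials in $P_Vx$. So $V$ is closed.

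**Step 4: For coordinate masks, $V$ is tied.** Let $\overline W$ be the smallest tied subspace containing $W$. We show that $V=\overline W$.

The updates of a writer involve $p$ only through $w$. As in part (i), the law of a writer is invariant under $v\mapsto Ov$ for the signed permutations $O$ that fix $\overline W$. Hence $b\in\overline W$. Gaussian integration by parts gives
$$g=\langle p\rangle-\langle yx\rangle+\langle r\rangle b,$$
so $V\subseteq\overline W$ by Step 2.

Conversely, choose a program whose final $w$ satisfies only those equations $w_i=\pm w_j$ that hold on all of $W$. Then $\overline W$ is spanned by the vectors
$$w^{[\alpha]}=(w_j\mathbf 1_{|w_j|=\alpha})_j,\qquad\alpha>0.$$

Append a new writer of weight $\delta\to0$. Let it take a $v$-step of rate $\eta$ and then a $c$-step of rate $\eta'$, with masks $(m,D)$ and $(m',D')$. With $X=\sum_jD_{jj}D'_{jj}w_j^2$, its parameters become

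$$
v=-\eta\rho(c)Dw,\qquad c'=c-\eta'm'a\langle r\rangle\rho'(c)+\eta\eta'\rho(c)\rho'(c)X .
$$

By (8), $\mathbb E[v\rho(c')]\in V$. Divide by $-\eta$ and let $\eta'\to0$ with $\eta\eta'=t$ fixed. This gives
$$\mathbb E\big[\rho(c)\,\rho\big(c+t\rho(c)\rho'(c)X\big)\,Dw\big]\in V .$$
The $l$-th derivative at $t=0$ is $\mu_l\,\mathbb E[X^lDw]$. By (6), $\mathbb E[e^{tX}Dw]\in V$ for every real $t$. The coordinates of the masks are independent, so

$$
\frac{\mathbb E[e^{tX}Dw]}{\mathbb E[e^{tX}]}=\sum_{\alpha>0}F\big(e^{t\alpha^2/q^2}\big)\,w^{[\alpha]},\qquad
F(\zeta)=\frac{1-q+q\zeta}{1-q^2+q^2\zeta}.
$$

Since $0<q<1$, the function $F$ is smooth at $0$ and $F'(0)\ne0$. As $t\to-\infty$, the functions $F(e^{t\alpha^2/q^2})$ approach the same constant at distinct exponential rates. They are therefore linearly independent, and each $w^{[\alpha]}$ lies in $V$. This proves $\overline W\subseteq V$.

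**Step 5: Conclusion.** For either type of mask, we have shown that $V\supseteq V_*$. Take $K$ from Lemma A.2. Choose points $u_i\in V_*$ such that the tensors $(u_i,1)^{\otimes K}$ form a basis of $\operatorname{Sym}^K(V_*\times\mathbb R)$.

Take a program along which $g$ runs through a basis of $V$, and add a reader of weight zero. For each $i$, insert a separate set of $u$-steps for this reader, with rates chosen so that $-\sum\tau^ug=u_i$. Consider the mask sequence that is on at these steps and off at all others. Its tangent vector in the direction $(a_0,c_0)=(q,1)$ is $\omega_i=(u_i,1)$.

Let $\Delta$ be the determinant of the tensors $\omega_i^{\otimes K}$, after projecting each $\omega_i$ on $V_*\times\mathbb R$. It is analytic in the weights and rates, and it is nonzero at the point just constructed. So there are positive rational weights with sum at most one for which $\Delta$ is a nonzero analytic function of the rates. Let $J$ be a common denominator of these weights, $T$ the number of steps, and $s$ a depth interior to a stage of the added reader.

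The same mask sequences define $\Delta(\sigma)$ for every schedule $\sigma\in\mathbb R^{4JT}$. This function is smooth, and its restriction to a linear subspace is a nonzero analytic function. Its Taylor series at zero therefore has a first nonzero homogeneous term $\Delta_n$. Outside the null set $\{\Delta_n=0\}$,
$$\Delta(\lambda\sigma)=\lambda^n\Delta_n(\sigma)+O(\lambda^{n+1})\ne0\qquad\text{for small }\lambda>0.$$
By part (i), $u$ always lies in $V_*$. Hence $\lambda\sigma$ is $K$-rich on $V_*$, and Lemma A.2 finishes the proof. ∎

### A.4 A constant learning rate and Theorem 3.2(i)

**Lemma A.3.** *Let $S,\beta,\theta$ be as in Section 3.2, and suppose that $\langle y\rangle=1$ and $\langle yx\rangle=\beta$. Suppose also that $\theta\cdot x$ and $y\,\theta\cdot x$ have conditional mean zero given $\beta\cdot x$. With coordinate masks and $K$ odd, the schedule of $K+3$ steps with all rates equal to $\tau$ is $K$-rich on $\mathbb R^2$ for all small $\tau>0$.*

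*Proof.* **Step 1: Leading orders.** Let $(m_i,D_i)$ be the mask at step $i\ge0$, and put $\pi_s=(1-s)\mathbb E[a^2\rho'(c)^2]$. Here $a,c$ denote initial values. By induction from (2) and (4), $r_k=-y+O(\tau)$ and

$$
\begin{aligned}
u_k&=\tau a\rho'(c)\sum_{i<k}m_i\,\beta+O(\tau^2),\qquad p_k=\tau k\pi_s\beta+O(\tau^2),\\
v_k&=\tau^2\pi_s\rho(c)\sum_{i<k}iD_i\beta+O(\tau^3).
\end{aligned}
$$

Let $(\bar a,\bar u,\bar c)$ follow (2) with the same fields and the same $m_i$, but with the term $Dv\cdot p$ deleted from $\chi$. This auxiliary unit is independent of all the $D_i$. Summing the deleted terms gives

$$
(u_k-\bar u_k,\,c_k-\bar c_k)=\tau^4\pi_s^2\rho(c)\rho'(c)X_k\,(\beta,1)+O(\tau^5),\qquad
X_k=\sum_{i<l<k}il\;\beta\cdot D_iD_l\beta .
$$

The features of the two units therefore differ by

$$\psi_k-\bar\psi_k=\tau^4\pi_s^2\rho(c)\rho'(c)^2X_k(\beta\cdot x+1)+O(\tau^5). \tag{10}$$

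**Step 2: The new direction.** We show by induction that $\theta\cdot u_k=O(\tau^7)$. Assume this up to time $k$, so that also $\theta\cdot p_i=O(\tau^7)$ for $i\le k$. Split

$$
\partial_s(\theta\cdot h_k)=\mathbb E[\theta\cdot v_k\,\bar\psi_k]+\mathbb E[\theta\cdot v_k\,(\psi_k-\bar\psi_k)].
$$

In the first term, substitute $v_k=-\tau\sum_{i<k}D_i\langle r_i\psi_ip_i\rangle$. The matrix $D_i$ is independent of $(\psi_i,\bar\psi_k)$ and averages to the identity. This term is thus $O(\tau^8)$.

For the second term, use (10). Each mask entry has variance $(1-q)/q$, and $\theta\cdot\beta=0$. Hence

$$
\mathbb E\Big[X_k\sum_{i<k}i\,\theta\cdot D_i\beta\Big]=\frac{1-q}q\,n_k\sum_j\theta_j\beta_j^3,\qquad n_k=\sum_{i<l<k}il(i+l).
$$

Since $\sum_j\theta_j\beta_j^3=-84/625\ne0$, integration in depth gives

$$\theta\cdot(h_k(s,x)-x)=\tau^6C(s)\,n_k\,(\beta\cdot x+1)+O(\tau^7), \tag{11}$$

where $C(s)$ does not depend on $k$ and is nonzero for $s>0$.

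By the induction hypothesis and Grönwall's lemma, the derivatives of $f_k$ and $\chi$ in the input direction $\theta$ are $O(\tau^7)$. Up to this error, they are functions of $\beta\cdot x$. The two conditional mean assumptions then give
$$\langle r_k\chi\,\theta\cdot x\rangle=O(\tau^7),\qquad\langle r_k\,\theta\cdot x\rangle=O(\tau^7).$$
Together with (11), this shows that the next update of $\theta\cdot u$ is $O(\tau^7)$, which closes the induction.

**Step 3: Richness.** Let $g_k=\langle r_kh_k(\tfrac12,\cdot)\rangle$. As $\langle y(\beta\cdot x+1)\rangle=2$, we have

$$\beta\cdot g_k=-1+O(\tau),\qquad\theta\cdot g_k=-2\tau^6C(\tfrac12)\,n_k+O(\tau^7).$$

The numbers $n_2<n_3<\cdots$ are distinct, so $g_2,\dots,g_{K+2}$ are pairwise non-parallel for small $\tau$.

A unit at depth $\tfrac12$ whose mask is on only at step $k$ has tangent vector $(0,c_0)-(\tau/q)a_0(g_k,\langle r_k\rangle)$. Thus $\Omega$ contains the $K+1$ distinct planes $\mathbb Rg_k\times\mathbb R$. No nonzero homogeneous polynomial of degree $K$ on $\mathbb R^3$ vanishes on all of them. ∎

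**Proof of Theorem 3.2(i).** The Hobby–Rice theorem [HR65] states that for any finitely many integrable functions on $[0,1]$, some $\{-1,1\}$-valued step function is orthogonal to all of them. Apply it to powers of the Gaussian quantile function. This gives $G:\mathbb R\to\{-1,1\}$ that is orthogonal, in Gaussian $L^2$, to all polynomials of degree less than $k$. We choose $k\ge2$ in the next subsection.

The target satisfies Assumption 1 and the hypotheses of Lemma A.3, and $R(\mathbb R^2)=0$. Lemma A.2 and Proposition 3.4 give the claim. ∎

### A.5 Proof of Theorem 3.2(ii)

**Step 1: Set-up.** Process the $n\le d^A$ samples one at a time. Let the columns of $Z_t$ be the vectors $u,v$ of all units, together with their partial gradient sums in the current batch. There are $N\le4d^{1-\gamma}$ columns, and the law of $Z_0$ is rotation invariant.

With unit masks or no masks, the columns of $Z_{t+1}$ are linear combinations of $x_{t+1}$ and the columns of $Z_t$. The coefficients depend only on labels, on inner products among these vectors at current and earlier times, and on independent scalar randomness. The predictor depends on its input only through $Z_n^\top x$.

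Let $E_t$ be the span of $\beta$ and the columns of $Z_t$, and put $o_t(w)=|P_{E_t}w|^2$ and $G_w(x)=G(w\cdot x)$. Write $y=1+\beta\cdot x+\epsilon$. Under the *null law*, $\epsilon$ is a uniform sign independent of $x$. The true law has density $1+\epsilon G_\theta(x)$ with respect to the null law.

Fix $n'\le n$ and an integer $j$. Given the history up to time $t\le n'$, continue the run with null samples, and let $U_t(w)$ be the expectation of $o_{n'}(w)^j$. This is a homogeneous polynomial of degree $2j$ in $w$, and $0\le U_t(\theta)\le1$.

Under the null law, $E_{n'}\cap\beta^\perp$ is a rotation-invariant random subspace of $\beta^\perp$ of dimension at most $N$. With $C$ depending only on $j$ and $k$, it follows that

$$\mathbb EU_0(\theta)\le Cd^{-\gamma j}. \tag{12}$$

**Step 2: The effect of one true sample.** Fix the history up to time $t$, and regard $U_{t+1}$ as a function of the next sample. Let $\phi_w(x)$ be the average of $\epsilon\,U_{t+1}(w;x,\epsilon)$ over $\epsilon=\pm1$. Under the true law, the conditional drift of $U_t(\theta)$ is $(G_\theta,\phi_\theta)_{L^2}$, and $\|\phi_\theta\|\le1$.

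Let $\mathcal V$ be the span of the functions $\phi_w$. Its dimension is at most $d^{2j}$. If an orthogonal map $O$ fixes $E_t$ pointwise, applying it to all later inputs preserves the null law and all the coefficients above. Hence $\phi_w(Ox)=\phi_{O^{-1}w}(x)$, and $\mathcal V$ is invariant under $O$.

Average over a uniformly random such $O$. Cauchy–Schwarz for the Hilbert–Schmidt inner product gives

$$
\|P_{\mathcal V}G_\theta\|^2=\operatorname{tr}\big(P_{\mathcal V}\,\mathbb E_O[G_{O\theta}\otimes G_{O\theta}]\big)\le d^{j}\big(\mathbb E_O(G_\theta,G_{O\theta})_{L^2}^2\big)^{1/2}.
$$

The Hermite expansion of $G$ gives $|(G_\theta,G_{O\theta})_{L^2}|\le|\theta\cdot O\theta|^k$. Also $|\theta\cdot O\theta|\le o_t(\theta)+|\omega|$, where $\omega$ is a coordinate of a uniform unit vector in $E_t^\perp$. This space has dimension at least $d/2$ for large $d$. Therefore, while $o_t(\theta)\le d^{-\gamma/2}$, the drift is at most $Cd^{\,j/2-\gamma k/4}$.

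**Step 3: Conclusion.** Let $t^*$ be the first time at which $o_t(\theta)>d^{-\gamma/2}$. By Markov's inequality, (12) and Step 2,

$$
\mathbb P(t^*=n')\le d^{\gamma j/2}\,\mathbb EU_{n'\wedge t^*}(\theta)\le C\big(d^{-\gamma j/2}+d^{\,A+j-\gamma k/4}\big).
$$

Choose $j>2A/\gamma$ and $k>4(2A+j)/\gamma$. Summing over $n'\le n$ gives $\mathbb P(t^*\le n)\to0$.

On the complementary event, both $\hat f(x)$ and $\beta\cdot x$ are functions of $P_{E_n}x$. The Hermite expansion then gives
$$R(\hat f)\ge1-\big\|\mathbb E[G_\theta\mid P_{E_n}x]\big\|^2\ge1-o_n(\theta)^k\ge1-d^{-\gamma k/2}.\qquad∎$$

### A.6 Proof of Theorem 3.3

**Step 1: Values and gradients at the cluster centers.** The pair $(x^\circ,y)$ with $x^\circ=\varsigma\beta$ satisfies the hypotheses of Lemma A.3. Six steps are therefore $3$-rich on $\mathbb R^2$. To a limit feature $\psi$, associate its *jet* $(\psi(\pm\beta),\nabla\psi(\pm\beta))\in\mathbb R^6$.

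The map $h_6(\tfrac12,\cdot)$ is an ODE flow, hence a diffeomorphism. Cubic polynomials interpolate arbitrary values and gradients at two distinct points. By Lemma A.1, no nonzero linear form vanishes on almost every jet. The second moment matrix of the jet is thus positive definite.

Fix $N$ large. By the law of large numbers, with probability at least $1-\varepsilon/4$ the empirical second moment matrix of $N$ independent jets is at least half of this matrix.

**Step 2: The probe can represent the target.** Consider a sequence of runs with $C\to\infty$. With probability tending to one, the $N$ chosen units share no masks, so their coupled limit units are asymptotically i.i.d.

Differentiating (1) twice and applying Grönwall's lemma shows that, at every input and in every direction $\xi$,

$$|\partial_\xi^2\hat\psi|\le O_P(1)\big((\hat u\cdot\xi)^2+\operatorname{avg}(\hat u^{j\ell}\cdot\xi)^2\big). \tag{13}$$

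In particular the Hessians are bounded. The uniform convergence in Proposition 3.4 therefore implies convergence of the gradients at $\pm\beta$, in the norm of $\mathbb R^d$.

By Step 1, with probability at least $1-\varepsilon/4-o(1)$, some combination $\Phi$ of the $N$ chosen features, with bounded coefficients, satisfies
$$\Phi(\pm\beta)=(1\pm1)/\sqrt d,\qquad\big(\nabla\Phi(\pm\beta)\big)_S=\theta .$$
The remaining part of each gradient has norm $o_P(1)$. For Gaussian $\xi$, the right side of (13) has $L^2$ norm $O_P(1)$. Taylor's formula gives, in $L^2$ over a test point,

$$\sqrt d\,\Phi(x)=1+\varsigma+\nabla\Phi(\varsigma\beta)\cdot\xi+O_P(d^{-1/2})=y+o_P(1).$$

**Step 3: Least squares.** We use [Gyö+02, Theorem 11.3]. For labels bounded by $H$ with regression function $f^*$, the clipped least squares estimator over an $N$-dimensional space $\mathcal F$ satisfies
$$\mathbb E\|\hat f-f^*\|^2\le c_0H^2\frac{N(1+\log n)}n+8\inf_{f\in\mathcal F}\|f-f^*\|^2,$$
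where $c_0$ is universal.

Apply this conditionally on the network and the chosen units, with the clipped label $y_H$. Both $\|\sqrt d\,\Phi-f^*\|$ and $\|f^*-y_H\|$ are at most $\|\sqrt d\,\Phi-y\|+\|y-y_H\|$. The law of $y$ does not depend on $d$. Choosing $H$, then $n$, then $C$ large, and applying Markov's inequality, proves (i).

**Step 4: The lower bound.** By equivariance, the expected risk is unchanged if $\theta$ is drawn uniformly from the unit sphere of $\beta^\perp$. Condition on the variables $(\varsigma_i,\xi_i)$ of the training set, and let $\theta'$ be the component of $\theta$ orthogonal to $\beta,\xi_1,\dots,\xi_n$.

Replacing $\theta'$ by $-\theta'$ preserves the law of $\theta$ and the whole training set. It changes the test label by $2\theta'\cdot\xi$. The expected risk is therefore at least
$$\mathbb E(\theta'\cdot\xi)^2=\mathbb E|\theta'|^2\ge1-\frac n{d-1}.\qquad∎$$
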